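# Preemptive Scheduling for Asymmetric Target Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider preemptive scheduling on $m$ uniformly related machines, where the goal is to minimize a function of the machine finishing times. Epstein and Tassa reduced this problem to a mathematical program when the function is symmetric, convex and monotone, and pointed out that their approach fails without symmetry. We treat the asymmetric case. For every monotone target function we give an exact mathematical program, and we realize its solutions with at most $m(m-1)/2+2(m-1)$ preemptions. Some instances require $m(m-1)/2$ preemptions.

The program is not convex. Our main result is a deterministic polynomial time approximation scheme for it, with $m$ part of the input, for target functions $\Phi(g_1(\lambda_1),\dots,g_m(\lambda_m))$. Here $\Phi$ is symmetric, convex and monotone, each machine has its own non-decreasing cost $g_j$, and these functions are nonnegative, efficiently computable and of polynomially bounded growth. Without the growth condition we obtain a bicriteria guarantee. Unless P = NP, there is no fully polynomial scheme even for weighted $\ell_2$-norms, and no constant approximation for arbitrary monotone norms.

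**Keywords:** Preemptive scheduling, Related machines, Approximation schemes, Majorization.

## 1 Introduction

An instance of our problem has two parts:

- jobs $J_1,\dots,J_n$ with weights $w_1\ge\dots\ge w_n>0$;
- machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$.

A machine of speed $s$ performs $s$ units of work per time unit. We allow $n<m$.

**Definition 1.1** *A schedule assigns jobs to finitely many time intervals on each machine, so that every $J_i$ receives $w_i$ units of work, no machine runs two jobs at once, and no job runs on two machines at once. A segment is a maximal interval in which one machine runs one job. The number of preemptions is the number of segments minus $n$. The load $\lambda_j$ is the time at which $M_j$ finishes its last segment, or $0$ if $M_j$ is unused.*

The load thus includes idle time. A target function $f$ on $\mathbb R_+^m$ is *monotone* if it is non-decreasing in each argument. We write $f_{opt}$ for the infimum of $f$ over the load vectors of all schedules.

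The makespan problem was solved by Horvath, Lam and Sethi [14]. Gonzalez and Sahni [13] showed that $2(m-1)$ preemptions suffice for it and may be necessary; see also [7, 18]. Epstein and Tassa [10] extended this to every symmetric, convex and monotone $f$. Their main theorem identifies $f_{opt}$ with the minimum of $f$ over a polyhedron, and their algorithm attains it with $2(m-1)$ preemptions. Epstein and Levin [8] later studied the benefit of preemption for $\ell_p$-norms. We know of no later treatment of asymmetric target functions in this model.

Symmetry forces all machines to be charged alike. As observed in [10], without it an optimal schedule may need idle time, and a slow machine may finish after a fast one. For example, take speeds $(2,1)$, one job of weight $3$, and $f=\lambda_1^2+\lambda_2^2/4$. Either machine alone costs $9/4$. Running the job on $M_1$ until time $3/5$ and then on $M_2$ costs only $9/5$. Convexity is lost as well: the loads $(3/2,0)$ and $(0,3)$ suffice for the job, but their average does not.

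Section 2 extends the theorem of [10] to all monotone target functions (Theorem 2.3). The preemption bound becomes $2(m-1)$ plus the number of pairs in which the faster machine has the earlier deadline. It is tight in the worst case up to an additive $2(m-1)$. The feasibility test used there is of a classical kind, known from work on machines whose speed or availability varies over time [7, 15, 17], and we claim no novelty for it. The main difficulty is to *optimize* over the non-convex region that it defines.

Section 3 does this for
$$f(\boldsymbol\lambda)=\Phi(g(\boldsymbol\lambda)),\qquad g(\boldsymbol\lambda)=(g_1(\lambda_1),\dots,g_m(\lambda_m)),\tag{1}$$
where $\Phi:\mathbb R_+^m\to\mathbb R_+$ is symmetric, convex and monotone, and each $g_j:\mathbb R_+\to\mathbb R_+$ is non-decreasing. The setting of [10] corresponds to $g_j(t)=t$. We assume that the $g_j$ return rational values in polynomial time, and that $\Phi$ can be evaluated in polynomial time to any fixed relative accuracy. Our main result, Theorem 3.9, is a bicriteria scheme for all such functions. It is a polynomial time approximation scheme (PTAS) whenever, for some constant $p$,
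$$\Phi(a\mathbf z)\le a^p\Phi(\mathbf z)\quad\text{and}\quad g_j(at)\le a^pg_j(t)\qquad\text{for all } a\ge1,\ \mathbf z,\ t,\ j.\tag{2}$$
Section 4 gives examples and two hardness results. Unless P = NP, the PTAS cannot be replaced by a fully polynomial scheme (FPTAS), and it cannot be extended to all convex monotone functions.

The scheme borrows the shifting technique of Baker [1] and the guessing of cost thresholds from minimum-norm optimization [4, 6]. Its use of a random conditioning depth is reminiscent of correlation rounding [2].

Finally, approximation schemes are known for non-preemptive problems with general load functions [9], including broad classes of monotone objectives when $m$ is fixed [20]. There the load of a machine is its work divided by its speed, so the interaction between idle times that we face here does not arise.

## 2 Properties of optimal schedules

Call $\boldsymbol\lambda\in\mathbb R_+^m$ *feasible* if some schedule has loads at most $\boldsymbol\lambda$ in every coordinate. For integers $k\ge1$ put $W_k=\sum_{i\le\min(k,n)}w_i$. For a set $A$ of machines put
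$$N^A(t,s)=|\{j\in A:\lambda_j>t,\ s_j>s\}|,$$
and omit $A$ when it contains all machines. The *$k$-th capacity* of $\boldsymbol\lambda$ is
$$C_k(\boldsymbol\lambda)=\int_0^\infty\!\!\int_0^\infty\min(k,N(t,s))\,dt\,ds.\tag{3}$$
For fixed $t$, the integral over $s$ is the sum of the $k$ highest speeds among the machines with $\lambda_j>t$. We denote the sum of the $k$ largest entries of $\mathbf z$ by $\operatorname{top}_k(\mathbf z)$. In such sums, missing terms count as zero.

The capacity is monotone in $k$, in $\boldsymbol\lambda$ and in the speeds, and $C_k(a\boldsymbol\lambda)=aC_k(\boldsymbol\lambda)$. We call $\mu_j=s_j\lambda_j$ the *weight* of $M_j$. Restricting (3) to $k$ machines shows that
$$C_k(\boldsymbol\lambda)\ge\operatorname{top}_k(\boldsymbol\mu).\tag{4}$$

**Proposition 2.1** *If $\boldsymbol\lambda$ is feasible, then $C_k(\boldsymbol\lambda)\ge W_k$ for all $k$.*

**Proof.** At time $t$, the $k$ largest jobs occupy at most $k$ machines, all with $\lambda_j>t$. Integrate their total speed over $t$. $\square$

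For the converse we use the splicing step of [13]. Let $\operatorname{inv}(\boldsymbol\lambda)$ be the number of pairs $(i,j)$ with $s_i>s_j$ and $\lambda_i<\lambda_j$.

**Proposition 2.2** *If $C_k(\boldsymbol\lambda)\ge W_k$ for $1\le k\le n$, then a schedule with loads at most $\boldsymbol\lambda$ and at most $2(m-1)+\operatorname{inv}(\boldsymbol\lambda)$ preemptions can be computed in polynomial time.*

**Proof.** A *piece* is a time interval on one machine. A *track* is a set of pieces that are disjoint in time, and its capacity is the work that they can perform.

Order the machines by non-increasing speed, breaking ties by non-increasing $\lambda_j$. At time $t$, let track $P_a$ hold the $a$-th machine among those with $\lambda_j>t$. The capacities $c_1\ge\dots\ge c_m$ of these tracks have prefix sums $C_k(\boldsymbol\lambda)$. A machine changes tracks only when a strictly faster machine ends before it. So there are initially at most $m+\operatorname{inv}(\boldsymbol\lambda)$ pieces.

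We schedule $J_1,\dots,J_n$ in turn. The invariant is that the capacities are non-increasing and that, for every $k$, the $k$ largest remaining jobs weigh at most $c_1+\dots+c_k$.

For $J_i$, let $a$ be the last index with $c_a\ge w_i$; it exists by the invariant. If $P_a$ is the last track, append an empty one. Consider the part of $P_{a+1}$ before time $t$ together with the part of $P_a$ after time $t$. Its capacity is continuous and piecewise linear in $t$, and goes from $c_a\ge w_i$ to $c_{a+1}<w_i$. Choose $t$ where it equals $w_i$, taking $t=0$ if $c_a=w_i$, and give these pieces to $J_i$. They are disjoint in time.

The rest of the two tracks forms one track of capacity $c_a+c_{a+1}-w_i\in[c_{a+1},c_a)$, so the order is preserved. For $k<a$ the invariant holds because each of the first $k$ tracks has capacity at least $w_i$. For $k\ge a$ it follows by subtracting $w_i$ from the old inequality for $k+1$.

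A round that appends an empty track cuts at most one piece. Any other round cuts at most two and reduces the number of tracks, which can happen at most $m-1$ times. This bounds the final number of pieces by $m+\operatorname{inv}(\boldsymbol\lambda)+n+(m-1)$. The last round either makes no cut, if $c_a=w_n$, or leaves a piece unused. Hence there are at most $n+2(m-1)+\operatorname{inv}(\boldsymbol\lambda)$ segments. $\square$

The two propositions give the following.

**Theorem 2.3** *For every monotone $f$,*
$$f_{opt}=\inf\{f(\boldsymbol\lambda):\boldsymbol\lambda\ge0,\ C_k(\boldsymbol\lambda)\ge W_k\ \text{ for }1\le k\le n\}.\tag{5}$$
*Each point $\boldsymbol\lambda$ of this region yields, in polynomial time, a schedule of value at most $f(\boldsymbol\lambda)$ with at most $2(m-1)+\operatorname{inv}(\boldsymbol\lambda)$ preemptions.*

The infimum is attained if $f$ is lower semicontinuous. Indeed, the region is closed, and by (4) we may restrict it to $\lambda_j\le W_n/s_j$.

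**Comment.** Theorem 2.3 contains the theorem of [10], and shows that convexity is not needed there. Sorting $\boldsymbol\lambda$ in non-increasing order turns $N(t,s)$ into $\min(|\{j:\lambda_j>t\}|,|\{j:s_j>s\}|)$, which can only increase it. So for symmetric $f$ we may assume that $\boldsymbol\lambda$ is sorted. Then $\operatorname{inv}(\boldsymbol\lambda)=0$ and $C_k=\mu_1+\dots+\mu_k$. Removing surplus weight from the last machines gives the constraints of [10]: $\sum_{j\le k}\mu_j\ge W_k$ for $k<m$, and $\sum_j\mu_j=W_n$. Conversely, these constraints imply feasibility by (4).

Without symmetry, a linear number of preemptions is not enough.

**Proposition 2.4** *For any $m$ distinct speeds, there is an instance with $n=m$ and $f(\boldsymbol\lambda)=\max_j\lambda_j/j$ in which every optimal schedule has at least $m(m-1)/2$ preemptions.*

**Proof.** Let $\boldsymbol\lambda^\circ=(1,2,\dots,m)$ and $w_k=s_k+\dots+s_m$. Then $C_k(\boldsymbol\lambda^\circ)=W_k$ for all $k$, so $f_{opt}=1$, and every optimal schedule has loads at most $\boldsymbol\lambda^\circ$. Equality holds in the proof of Proposition 2.1 for every $k$. Hence, at almost every time, $J_k$ runs on the $k$-th fastest available machine whenever there is one. It therefore visits all of $M_k,\dots,M_m$ and is preempted at least $m-k$ times. $\square$

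## 3 An approximation scheme for machine-dependent costs

For large $k$, the capacity $C_k$ is well approximated by a linear program in which each machine chooses its load at random. For small $k$ it is not, and the program must choose the loads of several machines of similar speed jointly. These joint choices create correlations, which spoil the approximation for intermediate $k$. We therefore vary the number of jointly chosen machines between ranges of speeds, so that each $k$ is intermediate for only a small part of the capacity.

### 3.1 The algorithm

Let $u\ge16$ be a power of two, and set
$$\varepsilon=1/u,\quad\beta=1+\varepsilon,\quad L=u^6,\quad\Gamma=u^{14},\quad K=\Gamma^{u+1},\quad H=K^2,\quad\delta=3L/\Gamma=3u^{-8}.$$
Let $Q$ be the set of integers below $K$ of the form $\lceil\beta^a\rceil$, $a=0,1,\dots$. Then $|Q|\le1+14(u+1)^2\ln u\le u^4$.

**Discretization.** Round every speed down to an integer power of $\beta$. From now on $s_j$, $\mu_j$ and $C_k$ refer to the rounded speeds. A *class* is the set of all machines of one speed. Put $\eta=\varepsilon w_1/m$, and let $V_j$ be the set of $v\ge0$ for which $s_jv$ is a multiple of $\eta$ and is at most $W_n$. Then $|V_j|\le unm+1$.

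Fix any $\boldsymbol\lambda^\circ$ that is feasible for the original speeds. Rounding the speeds divides each capacity by at most $\beta$. Truncating $\lambda_j^\circ$ at $W_n/s_j$ preserves $C_k\ge W_k/\beta$, by (4). Rounding down into $V_j$ then loses at most $m\eta\le\varepsilon W_k$. We obtain $\boldsymbol\lambda^*\le\boldsymbol\lambda^\circ$ in $\prod_jV_j$ with
$$C_k(\boldsymbol\lambda^*)\ge(1-2\varepsilon)W_k\qquad\text{for all }k.\tag{6}$$
If $m\le H$, we can enumerate $\prod_jV_j$. We therefore assume $m>H$.

**Blocks.** Given a shift $\omega\in\{0,\dots,L-1\}$, split the speed axis into the intervals $(\beta^{\omega+bL},\beta^{\omega+(b+1)L}]$, $b\in\mathbb Z$. A *block* $B$ is the nonempty set of machines with speeds in one such interval $I_B$. It contains at most $L$ classes. Define
$$D_k^B(\boldsymbol\lambda)=\int_{I_B}\int_0^\infty\min(k,N^B(t,s))\,dt\,ds.$$
These functions are monotone in $k$ and $\boldsymbol\lambda$, and satisfy
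$$\sum_BD_k^B\le C_k,\qquad\frac\varepsilon2\max_{j\in B}\mu_j\le D_k^B\le\sum_{j\in B}\mu_j.\tag{7}$$
The lower bound on $D_k^B$ comes from the strip $s_j/\beta<s<s_j$. We also use the following fact.

$(*)$ $D_k^B$ does not change if we keep the $k$ largest loads of each class and set the others to zero.

Indeed, wherever a discarded machine is counted in $N^B$, so are $k$ retained ones.

**The guess.** The algorithm enumerates the following information about $\boldsymbol\lambda^*$. Write $\mathbf z^*=g(\boldsymbol\lambda^*)$. For a vector $\mathbf z$ and a real $0<\ell\le m$, let $\mathbf z[\ell]$ be its $\lceil\ell\rceil$-th largest entry.

1. A shift $\omega$.
2. The *heavy* blocks: the $H$ blocks with the largest values of $\max_{j\in B}\mu_j^*$, or all blocks if there are fewer. The others are *light*. We also guess the largest weight $\nu$ in a light block, with $\nu=0$ if there is none.
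3. A set $F$ of *fixed* machines, with their loads in $\boldsymbol\lambda^*$. It consists of the $K$ machines of largest load in each class of each heavy block (the whole class if it is smaller), and the $H$ machines of largest cost $z_j^*$. This determines $\zeta=\mathbf z^*[H]$. We also guess the largest weight $\nu'$ outside $F$, with $\nu'=0$ if there is none.
4. For each $a\ge0$ with $\ell_a:=\beta^aH\le m$, a threshold $\theta_a$. It is the smallest member of $\{\zeta\beta^{-i}:0\le i\le\lceil\log_\beta(um)\rceil\}$ that is at least $\mathbf z^*[\ell_a]$. Thus
$$\mathbf z^*[\ell_a]\le\theta_a\le\beta\,\mathbf z^*[\ell_a]+\varepsilon\zeta/m.\tag{8}$$
5. A *level* $r_B\in\{1,\dots,u\}$ for each light block. The level vector is taken from the support of a pairwise independent distribution with uniform marginals and $O(m^2)$ points.

A guess is *correct* if items 2–4 are as described and items 1 and 5 are as in Lemmas 3.2 and 3.3 below.

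At a light block $B$, an index $k\in Q$ is *low* if $k\le\Gamma^{r_B}$, *high* if $k\ge\Gamma^{r_B+1}$, and *skipped* otherwise. No index is skipped at a heavy block. By $(*)$, the guess determines
$$U_k=\sum_{B\text{ heavy}}D_k^B(\boldsymbol\lambda^*),\qquad k\in Q.$$

For $j\in F$, the only *admissible* load is $\lambda_j^*$. For $j\notin F$, a load $v\in V_j$ is admissible if $g_j(v)\le\zeta$ and $s_jv\le\nu'$, and, when $j$ is in a light block, also $s_jv\le\nu$. A *pattern* of a light block $B$ is a load vector $\tau$ on $B$ with at most $L\Gamma^{r_B}$ nonzero entries, all admissible.

**The linear program.** There is a variable $x_{j,v}\ge0$ for each admissible load and a variable $y_{B,\tau}\ge0$ for each pattern. Put
$$\bar N^A(t,s)=\sum_{j\in A,\ s_j>s}\ \sum_{v>t}x_{j,v},$$
and define $\bar C_k$ and $\bar D_k^B$ by substituting $\bar N$ for $N$. The constraints are
$$\sum_vx_{j,v}=1,\qquad\sum_\tau y_{B,\tau}=1,\qquad\sum_{\tau:\tau_j=v}y_{B,\tau}\le x_{j,v}\quad(B\text{ light},\ j\in B,\ v>0),\tag{9}$$
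$$\bar C_k\ge(1-2\varepsilon)W_k\qquad(K\le k\le\max(K,n)),\tag{10}$$
$$T_k:=U_k+\sum_{B:\,k\text{ low}}\sum_\tau y_{B,\tau}D_k^B(\tau)+\sum_{B:\,k\text{ high}}\bar D_k^B\ge(1-5\varepsilon)W_k\qquad(k\in Q),\tag{11}$$
$$\sum_j\ \sum_{v:\,g_j(v)>\theta_a}x_{j,v}\le\ell_a\qquad(\text{all }a).\tag{12}$$
The integrands are constant on the cells of a grid of polynomial size. Each minimum can therefore be expressed with one auxiliary variable per cell, and this is a linear program.

**Rounding.** Given a solution, let $p_{j,v}$ be the left side of the last constraint in (9). Set $p_{j,v}=0$ if $v=0$ or if $j$ is in a heavy block, and put $p_j=\sum_vp_{j,v}$. Make the following independent choices.

- Each light block draws a pattern $\tau_B$ with probabilities $y_{B,\tau}$.
- Each machine draws a *default* load $v$ with probability $(x_{j,v}-p_{j,v})/(1-p_j)$. If $p_j=1$, its default is any admissible load.

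Let $\lambda_j$ be the entry of $j$ in its block's pattern if there is one and it is nonzero. Otherwise let $\lambda_j$ be the default. Then $\Pr[\lambda_j=v]=x_{j,v}$, and so $\mathbb EN^A=\bar N^A$.

**Algorithm 3.1** *For every guess whose linear program is feasible:*

1. *Compute a solution of (9)–(12).*
2. *Find an outcome $\boldsymbol\lambda$ of the rounding with $\Psi\le\mathbb E\Psi$, where $\Psi$ is defined in (15) below.*
3. *Output $\boldsymbol\lambda$ if $C_k(\boldsymbol\lambda)\ge(1-9\varepsilon)W_k$ for $1\le k\le n$.*

### 3.2 Analysis

We first show that a correct guess exists. Put $S_k=\sum_BD_k^B(\boldsymbol\lambda^*)$.

**Lemma 3.2** *For some shift, $S_k\ge(1-\varepsilon)C_k(\boldsymbol\lambda^*)$ for all $k\in Q$.*

**Proof.** Fix $k$, and order the machines by non-increasing $\lambda_j^*$. Let $A(s)$ consist of the first $k$ machines among those with $s_j>s$. The set $\{s:j\in A(s)\}$ is an interval with endpoints $\rho_j\le s_j$; take $\rho_j=s_j$ if it is empty. Hence
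$$C_k(\boldsymbol\lambda^*)=\int_0^\infty\sum_{j\in A(s)}\lambda_j^*\,ds=\sum_j\lambda_j^*(s_j-\rho_j).$$
For $s\in I_B$, the inner integral of $D_k^B$ is at least $\sum_{j\in A(s)\cap B}\lambda_j^*$. Therefore
$$C_k(\boldsymbol\lambda^*)-S_k\le\sum_j\lambda_j^*(b_j-\rho_j)^+,$$
where $b_j$ is the lower endpoint of the interval of $j$'s block.

As the shift varies, $b_j$ takes each of the values $s_j\beta^{-i}$, $1\le i\le L$, once. We have $(s_j\beta^{-i}-\rho_j)^+\le\beta^{-i}(s_j-\rho_j)$ and $\sum_{i\ge1}\beta^{-i}=u$. So the relative loss, averaged over the shifts, is at most $u/L$. The sum of the relative losses over $k\in Q$ has average at most $|Q|u/L\le\varepsilon$. $\square$

**Lemma 3.3** *For this shift:*

*(i) $U_k\ge\varepsilon H\nu/2\ge K\nu$ for all $k\in Q$.*

*(ii) Every vector that agrees with $\boldsymbol\lambda^*$ on $F$ and is zero elsewhere has $C_K\ge K\nu'$.*

*(iii) For some enumerated level vector and all $k\in Q$, the blocks at which $k$ is skipped contribute at most $2\varepsilon S_k$ to $S_k$.*

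**Proof.** If there is a light block, each of the $H$ heavy blocks contains a fixed machine of weight at least $\nu$. Together with (7), this gives (i).

For (ii), consider $j\notin F$. If its block is heavy, its class contains $K$ fixed machines of weight at least $\mu_j^*$. If its block is light, the heavy blocks contain $H\ge K$ such machines. Now apply (4).

For (iii), draw the levels from the pairwise independent distribution. An index $k$ is skipped for at most one of the $u$ levels, so the skipped contribution has mean at most $\varepsilon S_k$. By $(*)$ and (7), a light block contributes at most $KL\nu$. By (i), the variance is thus at most
$$KL\nu S_k\le 2uKLS_k^2/H=2u^7S_k^2/K.$$
Chebyshev's inequality and a union bound over $Q$ give a failure probability of at most $2u^{13}/K<1$. $\square$

From now on the guess is correct.

**Lemma 3.4** *The linear program is feasible.*

**Proof.** Let $x$ be the indicator of $\boldsymbol\lambda^*$. In each light block, select the pattern that keeps the $\Gamma^{r_B}$ largest loads of each class. Then (9) holds, (10) follows from (6), and (12) follows from (8). By $(*)$, $T_k$ is $S_k$ minus the skipped contribution. Hence $T_k\ge(1-2\varepsilon)(1-\varepsilon)(1-2\varepsilon)W_k\ge(1-5\varepsilon)W_k$. $\square$

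Fix any solution, and let $\boldsymbol\lambda$ be its random rounding.

**Lemma 3.5** *Let $Z=\sum_{j\in A}h_j(\lambda_j)$, where $0\le h_j\le b$ on admissible loads. Then $\operatorname{Var}Z\le\delta Kb\,\mathbb EZ$. If $A$ is a light block at which $k$ is high, then $\operatorname{Var}Z\le\delta kb\,\mathbb EZ$.*

**Proof.** The Efron–Stein inequality [3, Theorem 3.1] states that a function $Z$ of independent variables satisfies
$$\operatorname{Var}Z\le\sum_i\mathbb E\big[((Z-Z_i')^+)^2\big],$$
where $Z_i'$ is obtained by resampling the $i$-th variable.

Suppose that the patterns of the blocks meeting $A$ have at most $\gamma\ge1$ nonzero entries. Resampling $\tau_B$ changes at most $2\gamma$ loads, all in $B$. The square of the resulting decrease is at most $2\gamma b\sum_{j\in A\cap B}h_j(\lambda_j)$. Resampling the default of $j\in A$ gives at most $b\,h_j(\lambda_j)$. Summing, $\operatorname{Var}Z\le3\gamma b\,\mathbb EZ$.

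We may always take $\gamma=L\Gamma^u=LK/\Gamma$. In the second case we may take $\gamma=L\Gamma^{r_A}\le Lk/\Gamma$. $\square$

We next bound the capacities from below by quadratic expressions. Let $A$ be a set of machines, $I$ an interval of speeds and $k$ an index. Put $\varphi=\min(1,k/\bar N^A)$, with $\varphi=1$ where $\bar N^A=0$, and define
$$X=\int_I\int_0^\infty\varphi N^A\,dt\,ds,\qquad Y=\frac1{4\varepsilon k}\int_I\int_0^\infty\varphi^2(N^A-\bar N^A)^2\,dt\,ds.$$
Then $\mathbb EX=\int_I\int\min(k,\bar N^A)$, and $X=\sum_{j\in A}h_j(\lambda_j)$ with $0\le h_j(v)\le s_jv$. We claim that
$$\int_I\int_0^\infty\min(k,N^A)\,dt\,ds\ge(1-\varepsilon)X-Y.\tag{13}$$
To see this, put $z=\varphi N^A$ and $\bar z=\varphi\bar N^A\le k$. Pointwise,
$$\min(k,N^A)\ge(1-\varepsilon)z-\big((1-\varepsilon)z-k\big)^+$$
and
$$(1-\varepsilon)z-k\le|z-\bar z|-\varepsilon k\le\frac{(z-\bar z)^2}{4\varepsilon k}.$$
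Integrating proves (13). Moreover, since $\varphi\le1$,
$$\operatorname{Var}N^A\le\kappa\bar N^A\text{ everywhere}\quad\Longrightarrow\quad\mathbb EY\le\frac{\kappa}{4\varepsilon k}\,\mathbb EX.\tag{14}$$

Only some of the large indices need to be controlled. Let $k_0=K$, and let $k_{a+1}$ be the least $k$ with $\bar C_k>\beta\bar C_{k_a}$, as long as one exists. The sequence is finite because $\bar C_k$ is constant for $k\ge m$. Since $\bar C_k/k$ is non-increasing, $k_a\ge\beta^aK$. By Lemma 3.3(ii), $\bar C_{k_a}\ge\beta^aK\nu'$.

Let $\mathcal K=Q\cup\{k_0,k_1,\dots\}$, and define the following quantities for $k\in\mathcal K$.

- For $k=k_a$, let $X_k,Y_k$ be the variables $X,Y$ for all machines and $I=(0,\infty)$. Put $T_k=\bar C_k$ and $\delta_k=\delta\beta^{-a}$.
- For $k\in Q$, let $X_k^B,Y_k^B$ be the variables $X,Y$ for $A=B$ and $I=I_B$. Put $\delta_k=\delta$ and
$$X_k=U_k+\sum_{B:\,k\text{ low}}D_k^B(\tau_B)+\sum_{B:\,k\text{ high}}X_k^B,\qquad Y_k=\sum_{B:\,k\text{ high}}Y_k^B.$$

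In both cases $\mathbb EX_k=T_k>0$.

**Lemma 3.6** *For every $k\in\mathcal K$,*
$$C_k(\boldsymbol\lambda)\ge(1-\varepsilon)X_k-Y_k,\qquad\operatorname{Var}X_k\le\delta_kT_k^2,\qquad\mathbb EY_k\le\frac{\delta_kT_k}{4\varepsilon}.$$

**Proof.** Let $k=k_a$. The first claim is (13). Fixed machines contribute constants to $X_k$, and every other machine contributes at most $\nu'$. Lemma 3.5 gives $\operatorname{Var}X_k\le\delta K\nu'T_k\le\delta_kT_k^2$. The third claim follows from (14), with $\kappa=\delta K$ supplied by Lemma 3.5.

Now let $k\in Q$. We use $C_k\ge\sum_BD_k^B$. The heavy blocks contribute at least $U_k$, by $(*)$. A light block contributes at least $D_k^B(\tau_B)$, because $\boldsymbol\lambda\ge\tau_B$ on $B$. Applying (13) at the blocks where $k$ is high proves the first claim.

The terms of $X_k$ are independent, since they belong to different blocks. A low term lies between $0$ and $L\Gamma^{r_B}\nu\le\delta K\nu$, so its variance is at most $\delta K\nu$ times its mean. A high term satisfies the same bound by Lemma 3.5. Hence $\operatorname{Var}X_k\le\delta K\nu T_k\le\delta T_k^2$, by Lemma 3.3(i). Finally, apply (14) with $\kappa=\delta k$ at each block where $k$ is high. $\square$

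Let $Z_a=|\{j:g_j(\lambda_j)>\theta_a\}|$, and define
$$\Psi=\sum_{k\in\mathcal K}\left[\Big(\frac{X_k-T_k}{\varepsilon T_k}\Big)^2+\frac{Y_k}{\varepsilon T_k}\right]+\sum_a\Big(\frac{Z_a-\mathbb EZ_a}{\varepsilon\ell_a}\Big)^2.\tag{15}$$
By (12) and Lemma 3.5, $\operatorname{Var}Z_a\le\delta K\ell_a\le\delta\beta^{-a}\ell_a^2$. Since $\sum_{a\ge0}\beta^{-a}=u+1$, Lemma 3.6 gives
$$\mathbb E\Psi\le u^2\delta\Big(\tfrac54(|Q|+u+1)+u+1\Big)\le2u^6\delta<1.$$
The outcome chosen by the algorithm therefore has $\Psi<1$. All terms of $\Psi$ are nonnegative, so each is less than $1$. Let $\boldsymbol\lambda$ now denote this outcome.

**Lemma 3.7** *$C_k(\boldsymbol\lambda)\ge(1-9\varepsilon)W_k$ for $1\le k\le n$.*

**Proof.** For $k\in\mathcal K$ we have $X_k\ge(1-\varepsilon)T_k$ and $Y_k\le\varepsilon T_k$. Thus $C_k(\boldsymbol\lambda)\ge(1-3\varepsilon)T_k$.

For any $K\le k\le n$, take the last $k_a\le k$. Then $\bar C_k\le\beta\bar C_{k_a}$, and (10) gives $C_k(\boldsymbol\lambda)\ge(1-3\varepsilon)(1-2\varepsilon)W_k/\beta$.

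For $k<K$, there is $k'\in Q$ with $k'\le k\le\beta k'$. Since $W_k/k$ is non-increasing, $W_k\le\beta W_{k'}$. By (11), $C_k(\boldsymbol\lambda)\ge(1-3\varepsilon)(1-5\varepsilon)W_k/\beta$. Both bounds are at least $(1-9\varepsilon)W_k$. $\square$

**Lemma 3.8** *The vector $\mathbf z=g(\boldsymbol\lambda)$ satisfies $\operatorname{top}_i(\mathbf z)\le(1+5\varepsilon)\operatorname{top}_i(\mathbf z^*)$ for $1\le i\le m$.*

**Proof.** We claim that, for $0<\ell\le m$,
$$\mathbf z[\ell]\le\beta\,\mathbf z^*[\ell/\beta^2]+\varepsilon\zeta/m.\tag{16}$$
The $H$ most expensive machines of $\boldsymbol\lambda^*$ keep their costs, and all other costs are at most $\zeta$. So $\mathbf z[\ell]=\mathbf z^*[\ell]$ for $\ell\le H$, and $\mathbf z[\ell]\le\mathbf z^*[H]$ for $H<\ell<\beta H$. This proves (16) for $\ell<\beta H$.

Otherwise $\beta\ell_a\le\ell<\beta^2\ell_a$ for some $a\ge0$. Since $\Psi<1$, we have $Z_a<\beta\ell_a\le\ell$, and hence $\mathbf z[\ell]\le\theta_a$. Now (8) gives (16).

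Integrating (16) over $(0,i]$ yields
$$\operatorname{top}_i(\mathbf z)\le\beta^3\operatorname{top}_i(\mathbf z^*)+\varepsilon\zeta\le(1+5\varepsilon)\operatorname{top}_i(\mathbf z^*).\qquad\square$$

We can now state the main result.

**Theorem 3.9** *Let $g_1,\dots,g_m$ be nonnegative, non-decreasing and computable in polynomial time. For every fixed $\varepsilon_0>0$, a deterministic polynomial time algorithm computes a list of vectors with the following properties.*

*(a) For every listed $\boldsymbol\lambda$, the vector $(1+\varepsilon_0)\boldsymbol\lambda$ is feasible.*

*(b) For every feasible $\boldsymbol\lambda^\circ$, some listed $\boldsymbol\lambda$ satisfies*
$$\Phi(g(\boldsymbol\lambda))\le\Phi\big((1+\varepsilon_0)\,g(\boldsymbol\lambda^\circ)\big)$$
*simultaneously for all symmetric, convex and monotone $\Phi$.*

*Consequently, preemptive scheduling on any number of uniformly related machines has a PTAS for every efficiently computable target function (1) that satisfies (2).*

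**Proof.** Choose $u$ so that $1/(1-9\varepsilon)\le1+\varepsilon_0$, and run Algorithm 3.1. If $m\le H$, apply its Step 3 to all of $\prod_jV_j$ instead; by (6), the list then contains $\boldsymbol\lambda^*$ itself. The running time is bounded in Section 3.3.

Property (a) follows from Step 3 and Proposition 2.2, since restoring the original speeds only increases the capacities.

For (b), the correct guess produces a listed vector, by Lemma 3.7. By Lemma 3.8 and $\mathbf z^*\le g(\boldsymbol\lambda^\circ)$, it satisfies $\operatorname{top}_i(g(\boldsymbol\lambda))\le\operatorname{top}_i((1+\varepsilon_0)g(\boldsymbol\lambda^\circ))$ for all $i$. We use a standard fact on weak majorization [16]: if $\mathbf z,\mathbf z'\ge0$ and $\operatorname{top}_i(\mathbf z)\le\operatorname{top}_i(\mathbf z')$ for all $i$, then $\mathbf z$ is coordinatewise at most a convex combination of permutations of $\mathbf z'$. This implies $\Phi(\mathbf z)\le\Phi(\mathbf z')$, and (b) follows.

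Under (2), this vector satisfies $f((1+\varepsilon_0)\boldsymbol\lambda)\le(1+\varepsilon_0)^{p^2+p}f(\boldsymbol\lambda^\circ)$. We evaluate $f((1+\varepsilon_0)\boldsymbol\lambda)$ for all listed vectors, select the best, and construct its schedule by Proposition 2.2. $\square$

### 3.3 Implementation

We have $|F|\le H(LK+1)$, and $\nu,\nu'$ are multiples of $\eta$. So items 1–3 of the guess have $(nm)^{O(HLK)}$ possibilities. The thresholds form a non-increasing sequence of length $O(u\log m)$ in a set of size $O(u\log(um))$. There are $(um)^{O(u)}$ such sequences. For the levels, identify the blocks with distinct elements of a field of characteristic two and size $\Theta(m)$, apply a random affine map, and keep $\log_2u$ bits. The number of patterns is $(nm)^{O(LK)}$.

For Step 2, observe that $\Psi$ is an explicit quadratic polynomial in the indicators of the events $\lambda_j=v$ and $\tau_B=\tau$. Each monomial depends on at most four of the independent choices. Conditional expectations of $\Psi$ are therefore computable in polynomial time, and we fix the choices one at a time without increasing the expectation.

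The total time is $(nm)^{u^{O(u)}}$ times a polynomial in the input length. We have not tried to optimize the exponent, and we do not know whether it can be made independent of the accuracy.

## 4 Examples of target functions

### 4.1 Weighted norms and threshold costs

Theorem 3.9 gives a PTAS for each of the following, with nonnegative coefficients that are part of the input:

- $\|(c_1\lambda_1,\dots,c_m\lambda_m)\|$, for any efficiently computable symmetric monotone norm;
- $\sum_jc_j\lambda_j^{p_j}$, with positive integer exponents bounded by a constant;
- $\sum_jc_j\max(\lambda_j,b_j)$, the threshold cost with machine-dependent prices and thresholds.

The unweighted $\ell_p$-norms and the uniform threshold cost are solved exactly in [10]. We now show that weights make the problem hard. Both reductions below use groups of machines with widely separated speeds. Symbols introduced in this section are local to it.

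**Lemma 4.1** *Let $\Delta>2$, and partition the machines into groups $G_i$, where the speeds in $G_i$ lie in $[\Delta^{-i},2\Delta^{-i}]$. Let $C_k^i$ be the capacity of $G_i$ alone. Then*
$$(1-2/\Delta)\sum_iC_k^i\le C_k\le\sum_iC_k^i.$$

**Proof.** The upper bound follows from the subadditivity of $\min(k,\cdot)$. The integrand of $C_k^i$ is independent of $s$ for $s<\Delta^{-i}$ and vanishes for $s\ge2\Delta^{-i}$. So the strip $2\Delta^{-i-1}\le s<2\Delta^{-i}$ carries at least a fraction $1-2/\Delta$ of $C_k^i$. These strips are disjoint. $\square$

### 4.2 The weighted $\ell_2$-norm

**Theorem 4.2** *Minimizing $(\sum_jc_j\lambda_j^2)^{1/2}$, with positive rational $c_j$ in the input, is NP-hard. It has no FPTAS unless P = NP.*

**Proof.** We are given $q\ge2$ and positive integers $a_i$, in unary, with sum $A=qb$. Deciding whether they can be divided into $q$ sets of sum $b$ is NP-hard, since this contains 3-Partition [12].

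*The gadget.* Take fast machines $1,\dots,q-1$ of speed $2$ and a slow machine $q$ of speed $1$. The capacities of a load vector $x$ are
$$\gamma_k(x)=\operatorname{top}_k(x_1,\dots,x_q)+\operatorname{top}_k(x_1,\dots,x_{q-1}).$$
Put $h=\sum_{k=1}^q\gamma_k$ and $d_r=q+1-r$. Let $\alpha_q=1$, and let $\alpha_j=(2d_j-1)/(4d_j-1)$ for $j<q$. Then $\alpha_j-\alpha_{j+1}\ge1/(8q^2)$ for $j<q-1$. We use the dual norms
$$\|x\|^2=\sum_jx_j^2/\alpha_j,\qquad\|e\|_*^2=\sum_j\alpha_je_j^2.$$

For an ordering $\pi$ of the machines, let $\gamma_k^\pi(x)$ be the sum of the first $k$ coordinates plus the sum of the first $k$ fast coordinates. Then $\gamma_k^\pi(x)\le\gamma_k(x)$, with equality when $\pi$ sorts $x$ in non-increasing order. Write $\sum_k\gamma_k^\pi(x)=\langle e^\pi,x\rangle$, so that $h(x)=\max_\pi\langle e^\pi,x\rangle$. If the slow machine has position $r$, its coefficient in $e^\pi$ is $d_r$. The $i$-th fast machine has coefficient $2d_i$ for $i<r$, and $2d_i-1$ for $i\ge r$.

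Let $\pi_r$ put the slow machine in position $r$ and the fast machines in their natural order. Write $e^r=e^{\pi_r}$. For $r<q$,
$$\|e^{r+1}\|_*^2-\|e^r\|_*^2=\alpha_r(4d_r-1)-(2d_r-1)=0.$$
Call the common value $E$; it is at most $4q^3$. Exchanging two fast machines that are out of order increases $\|e^\pi\|_*^2$ by at least $1/(8q^2)$. Every ordering other than $\pi_1,\dots,\pi_q$ therefore has $\|e^\pi\|_*^2\le E-1/(8q^2)$.

Let $x^r=(\alpha_je_j^r)_j$. Then $\|x^r\|^2=\langle e^r,x^r\rangle=E$, and the Cauchy–Schwarz inequality gives $h(x^r)=E$. It follows that $\gamma_k(x^r)=\gamma_k^{\pi_r}(x^r)$ for all $k$. For $k<q$, put $\Lambda_k=\sum_{j\le k}4d_j\alpha_j$. Direct substitution gives
$$\gamma_k(x^r)=\Lambda_k\quad(r>k),\qquad\gamma_k(x^k)=\Lambda_k-\frac{d_k-1}{4d_k-1}\le\Lambda_k-\frac17.\tag{17}$$

*The instance.* Put $\kappa=1/(15q^2A)$ and $\Delta=\lceil10AE/\kappa^2\rceil$. For each $a_i$, take a copy $G_i$ of the gadget with speeds multiplied by $\Delta^{-i}$. Write its load vector as $\Delta^ia_i\xi_i$, so that $C_k^i=a_i\gamma_k(\xi_i)$. Define the weighted $\ell_2$-norm $f$ by $f^2=\sum_ia_i\|\xi_i\|^2$.

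There are $q$ jobs, defined by $W_k=b\sum_r\gamma_k(x^r)$. This sequence is increasing and concave, so the job weights are positive and non-increasing. Also $\sum_{k\le q}W_k=AE$. The instance has polynomial size.

Suppose that a partition exists, and that $a_i$ lies in set $r(i)$. By Lemma 4.1, the choice $\xi_i=x^{r(i)}/(1-2/\Delta)$ is feasible. Hence
$$f_{opt}^2\le AE(1+5/\Delta)\le AE+\kappa^2/2.$$

Conversely, suppose that a feasible vector has $f^2\le AE+\kappa^2$. By Lemma 4.1, $\sum_ia_i\gamma_k(\xi_i)\ge W_k$ for each $k$, so $\sum_ia_ih(\xi_i)\ge AE$. Choose $e_i$ among the vectors $e^\pi$ with $h(\xi_i)=\langle e_i,\xi_i\rangle$, and let $\hat\xi_i=(\alpha_je_{i,j})_j$. Then
$$\sum_ia_i\big(\|\xi_i-\hat\xi_i\|^2+E-\|e_i\|_*^2\big)=\sum_ia_i\big(\|\xi_i\|^2-2h(\xi_i)+E\big)\le\kappa^2.$$
Since $\kappa^2<1/(8q^2)$, each $e_i$ equals some $e^{r(i)}$. Moreover, $\xi_i$ differs from $x^{r(i)}$ by at most $\kappa$ in every coordinate.

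Put $b_r=\sum_{i:r(i)=r}a_i$ and $R_k=\sum_r(b_r-b)\gamma_k(x^r)$. The capacity inequalities give $R_k\ge-2qA\kappa$, while $\sum_kR_k=E\sum_r(b_r-b)=0$. Thus $|R_k|\le2q^2A\kappa<1/7$.

If some $b_k\ne b$, take the least such $k$. Then $k<q$ and $\sum_{r>k}(b_r-b)=-(b_k-b)$. By (17), $|R_k|\ge|b_k-b|/7\ge1/7$, a contradiction. So a partition exists.

The relative gap between $AE+\kappa^2/2$ and $AE+\kappa^2$ is inverse polynomial in the input size. An FPTAS would therefore decide the partition problem. $\square$

### 4.3 Arbitrary monotone norms

Convexity and monotonicity alone do not allow a PTAS. The following argument adapts the use of cliques and Ramsey's theorem by Chekuri and Khanna [5].

**Theorem 4.3** *Unless P = NP, there is no polynomial time constant factor approximation when $f$ is a monotone norm given as a maximum of nonnegative linear forms. This holds even for one job.*

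**Proof.** Suppose that there is a $\rho$-approximation for an integer $\rho$. Take a graph on $N$ vertices with independence number $q$; we try all values of $q$. For $1\le i\le q$ and each vertex $v$, create a machine $(i,v)$ of speed $4^{-i}$. There is one job, of weight $q$. Let $f$ be the maximum of $\sum_{v\in Z}\sum_i\mu_{i,v}$ over all cliques $Z$ with at most $4\rho+1$ vertices. There are polynomially many such cliques.

If $v_1,\dots,v_q$ are independent, give weight $2$ to the machines $(i,v_i)$ and weight $0$ to the rest. This is feasible by Lemma 4.1, so $f_{opt}\le2$. The approximation therefore returns a vector with $f\le2\rho$ and, by Lemma 4.1, $\sum_i\max_v\mu_{i,v}\ge q$.

Choose a maximizing vertex $v_i'$ for each $i$, and put $y_v=\sum_{i:v_i'=v}\mu_{i,v}$. At most $q$ of these numbers are nonzero, each is at most $2\rho$, and their sum is at least $q$. Hence at least $q/(4\rho)$ vertices have $y_v\ge1/2$. Since $f\le2\rho$, these vertices contain no clique of size $4\rho+1$.

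The Erdős–Szekeres argument [11] finds, in polynomial time, an independent set of size $a$ in any graph with at least $a^{4\rho}$ vertices and no such clique. We obtain an independent set of size $\Omega(q^{1/(4\rho)})$, which is an $O(N^{1-1/(4\rho)})$-approximation. Approximating the maximum independent set within $N^{1-c}$ is NP-hard for every $c>0$ [19]. $\square$

## References

[1] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41 (1994) 153–180.

[2] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: Proceedings of FOCS, 2011.

[3] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, in: Proceedings of STOC, 2019.

[5] C. Chekuri, S. Khanna, On multidimensional packing problems, SIAM Journal on Computing 33 (2004) 837–851.

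[6] S. Deng, J. Li, Y. Rabani, Generalized unrelated machine scheduling problem, arXiv:2202.06292.

[7] T. Ebenlendr, J. Sgall, Optimal and online preemptive scheduling on uniformly related machines, Journal of Scheduling 12 (2009) 517–527.

[8] L. Epstein, A. Levin, The benefit of preemption with respect to the $\ell_p$ norm, Operations Research Letters 46 (2018) 462–468.

[9] L. Epstein, J. Sgall, Approximation schemes for scheduling on uniformly related and identical parallel machines, Algorithmica 39 (2004) 43–57.

[10] L. Epstein, T. Tassa, Optimal preemptive scheduling for general target functions, Journal of Computer and System Sciences 72 (2006) 132–162.

[11] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935) 463–470.

[12] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[13] T. Gonzalez, S. Sahni, Preemptive scheduling of uniform processor systems, Journal of the ACM 25 (1978) 92–101.

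[14] E. C. Horvath, S. Lam, R. Sethi, A level algorithm for preemptive scheduling, Journal of the ACM 24 (1977) 32–43.

[15] J. Labetoulle, E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan, Preemptive scheduling of uniform machines subject to release dates, in: Progress in Combinatorial Optimization, Academic Press, 1984, pp. 245–261.

[16] A. W. Marshall, I. Olkin, B. C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.

[17] G. Schmidt, Scheduling on semi-identical processors, Zeitschrift für Operations Research 28 (1984) 153–162.

[18] H. Shachnai, T. Tamir, G. J. Woeginger, Minimizing makespan and preemption costs on a system of uniform machines, in: Proceedings of ESA, 2002, pp. 859–871.

[19] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory of Computing 3 (2007) 103–128.

[20] Faster approximation schemes for scheduling on related machines, arXiv:2612.42845.
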